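# SECOND-ORDER DIFFERENTIAL STABILITY OF SOLUTIONS TO OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The obstacle problem is considered in a regular symmetric Dirichlet space with finite measure and a Sobolev inequality. The obstacle is arbitrary and nothing is assumed about the free boundary. It is proved that, at almost every point of every uniformly monotone $C^1$ curve of loads, the solution has a second-order expansion in $L^1$, uniform with respect to all small bounded perturbations of the load. The second derivative is an integral over Martin kernels.

More is shown for the periodic problem for $-\Delta+1$ with zero obstacle and loads $g-\tau$, where $g$ is merely square integrable. For almost every $\tau$ the flux of the right-derivative is carried by a rectifiable hypersurface, and the second derivative is Hadamard's surface integral plus a positive remainder due to critical points.

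## Résumé

On considère le problème de l'obstacle dans un espace de Dirichlet régulier et symétrique, de mesure finie, vérifiant une inégalité de Sobolev. Sans hypothèse sur la frontière libre, la solution admet un développement d'ordre deux dans $L^1$, pour les perturbations bornées, en presque tout point de toute courbe de charges uniformément monotone de classe $C^1$. Dans un cas périodique, avec une charge de carré intégrable, on identifie la partie surfacique de la dérivée seconde.

## 1. Introduction

The paper concerns the second derivative of the solution of an obstacle problem with respect to the load.

At first order the theory needs no regularity. By the theorems of Mignot [15] and Haraux [11], the solution in a Dirichlet space has a right-derivative at every load and in every direction. Sokołowski [20, Section 4] asked how this right-derivative depends in turn on a parameter. He proposed a method which assumes that the critical cones are carried onto each other by a differentiable family of isomorphisms. For the function $\max\{0,g-\tau\}$, with $g$ smooth and without critical points near the level $\tau$, he found that the second variation is a distribution on the boundary of the active set.

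For the Laplacian, the closest result known to us is that of Serfaty and Serra [19], which goes beyond earlier work of Schaeffer [18]. If the obstacle is smooth and nondegenerate and all free boundary points are regular, then the solution and the free boundary itself are twice differentiable in the parameter. For the classical problem with constant load, the regularity hypothesis holds generically in dimension at most four [7], and in dimensions five and six according to the preprints [13], [21]. It may fail already for continuous loads [3]. Without it, convexity gives a second derivative at almost every point of a straight line of loads, but only in the direction of that line, and it gives no formula.

We remove the regularity hypotheses. Theorem 1 is set in a regular symmetric Dirichlet space with finite measure and a Sobolev inequality. It states that at almost every point of every uniformly monotone $C^1$ curve of loads, the solution has a second-order Fréchet expansion from $L^\infty$ into $L^1$, and Mignot's right-derivative is itself differentiable. The theorem holds in every dimension, for any obstacle and for loads in the dual space. It covers measurable coefficients, the scalar Signorini problem and the fractional Laplacian.

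Theorem 2 treats the periodic problem for $-\Delta+1$ with zero obstacle and loads $g-\tau$, $g\in L^2$. For almost every $\tau$, the part of the free boundary which carries the flux is rectifiable and moves according to the classical velocity law. The second derivative is the classical surface integral plus a positive remainder. We show that the remainder vanishes in the plane when $g\in C^{1,1}$. We do not decide this in general.

Our approach writes the solution as an average, over the paths of the associated Markov process, of functions $\max\{0,M-\tau\}$ like the one in [20]. Here $M$ is the minimum of a Gittins index along the path. This representation is due to Bank and El Karoui [1] and El Karoui and Föllmer [5]. Splitting a path at its minimum is also a known device [16]. The orthogonal decomposition along a family of domains, used in Sections 3 and 5, appears for smooth families in [12]. The main new step is Proposition 3: a path reaches and leaves its minimum through the same Martin kernel.

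Section 2 collects the preliminary facts. The boundary kernels are constructed in Section 3. Section 4 contains Theorem 1 and examples. Section 5 deals with square integrable loads.

We write $\|\cdot\|$ for the $L^\infty$ norm, $\|\cdot\|_1$ for the $L^1$ or total variation norm, and $(\cdot,\cdot)$ for the integral of a product. Densities are identified with measures, and $p(h)=\int h\,dp$.

## 2. Obstacle Problem in a Dirichlet Space

Let $E$ be a locally compact separable metric space and $m$ a finite Radon measure with full support. Let $a(.,.)$ be a regular symmetric Dirichlet form on $L^2(E,m)$ with domain $H$, see [9]. We assume:

**(H1)** There exist $\nu>2$ and $C$ such that $\|v\|_{L^\nu}^2\le C\,a(v,v)$ for all $v\in H$.

We take $a$ as the scalar product of $H$, so that $L^2\subset H'$. Elements of $H$ are taken quasi-continuous, and q.e. means outside a set of zero capacity.

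Let $\psi:E\to[-\infty,\infty]$ be any function for which
$$K=\{v\in H\mid v\ge\psi\ \text{q.e.}\}$$
is nonempty. For $f\in H'$ we denote by $u(f)$ the minimizer of $\frac12a(v,v)-\langle f,v\rangle$ over $K$. Then $\|u(f)-u(f')\|_H\le\|f-f'\|_{H'}$. The right-derivative is
$$q(f;k)=\lim_{t\downarrow0}\,(u(f+tk)-u(f))/t .$$

Let $\{\psi_j\}$ be dense in $K$. Replacing $\psi$ by $\inf_j\psi_j$ does not change $K$. After this replacement the non-contact set
$$D(f)=\{u(f)>\psi\}=\bigcup_j\{u(f)>\psi_j\}$$
is quasi-open. For a quasi-open set $D$, let $H_D$ consist of the elements of $H$ which vanish q.e. outside $D$. Let $P_D$ be the orthogonal projection onto $H_D$, $G:H'\to H$ the Riesz isomorphism, and $G_D=P_DG$.

The following comparison is standard.

**Proposition 1**

For $f,h\in H'$,
$$G_{D(f)}h\ \le\ u(f+h)-u(f)\ \le\ G_{D(f+h)}h\quad\text{q.e.}\tag{2.1}$$
If $\psi=0$, then $G_Df\le u(f)$ for every quasi-open $D$, with equality for $D=D(f)$.

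*Proof:* The functional $\xi_f=a(u(f),\cdot)-f$ is positive, hence it is a measure which charges no set of zero capacity. Testing the variational inequality with $\min\{u(f),\psi_j\}$ gives $\xi_f(D(f))=0$.

Put $w=u(f+h)-u(f)-G_{D(f)}h$. Then $w^-\in H_{D(f)}$, and
$$0\le\langle\xi_{f+h},w^-\rangle=a(w,w^-)\le-a(w^-,w^-).$$
Thus $w\ge0$. The second inequality in (2.1) follows by exchanging $f$ and $f+h$.

If $\psi=0$, the same argument applies to $w=u(f)-G_Df$. Equality for $D=D(f)$ holds because $u(f)\in H_{D(f)}$ and $\xi_f$ vanishes on this space. q.e.d.

It follows that $u(f)$ and $D(f)$ increase with $f$, and that $u$ is convex. Moreover, for $t>0$,
$$u(f+h)-u(f)=\int_0^1G_{D(f+sh)}h\,ds,\qquad G_{D(f)}k\le q(f;k)\le G_{D(f+tk)}k.\tag{2.2}$$

### Representation by Paths

Let $(X_s,\mathbf P_y)$ be the Hunt process of the form, with lifetime $\zeta$. We use right-continuous paths with left limits, $\gamma:[0,\ell]\to E$, of variable length $\ell$. The closure of the range is denoted by $\bar\gamma$, and $\gamma_{0-}=\gamma_0$. Define
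$$W_y[F]=\int_0^\infty\mathbf E_y\big[F(X|_{[0,\ell]});\ \ell<\zeta\big]\,d\ell,\qquad W=\int W_y\,m(dy).$$
The measure $W$ has finite mass $(G1,1)$. "Almost every path" refers to $W$, and all $\sigma$-fields are completed. We use the following facts from [9, Sections 4.1–4.4, 5.7, A.2].

**(F1)** For almost every path, $\bar\gamma$ avoids a given set of zero capacity, and a given quasi-continuous function is continuous on $\bar\gamma$. The same holds under $W_y$ for q.e. $y$.

**(F2)** Let $B$ be a Borel set. For almost every path such that $\bar\gamma$ meets $B$, we have $\gamma_s\in B$ for infinitely many $s$. (Left limits do not reach $B$ before the path does, and q.e. point of $B$ is regular for $B$.)

**(F3)** Let $D$ be quasi-open, $T$ the entrance time into $E\setminus D$, $h\in L^2$ and $v\in H$. For q.e. $y$,
$$G_Dh(y)=W_y[h(\gamma_\ell);\ \bar\gamma\subset D],\qquad (v-P_Dv)(y)=\mathbf E_y[v(X_T)].$$

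**(F4)** The reversal $\gamma\mapsto(\gamma_{(\ell-s)-})_{s\le\ell}$ preserves $W$.

**(F5)** If $T$ is a stopping time and $F$ depends on the path up to $T$, then
$$W[F\cdot F'(\gamma_{T+\cdot});\ T<\ell]=\int\mathbf E_x\big[F\cdot W_{X_T}[F'];\ T<\zeta\big]\,m(dx).$$

By (H1) the semigroup has bounded kernels [4, Theorem 2.4.2]. Hence, for $m$-a.e. $y$, the law of $\gamma_\ell$ under $W_y$ is absolutely continuous with respect to $m$.

## 3. Boundary Kernels of a Monotone Family of Loads

We fix a curve of loads satisfying:

**(H2)** $f(\tau)=f_0+f_1(\tau)$, $\tau\in R$, where $f_0\in H'$, $f_1\in C^1(R;L^\infty)$ and $f_1'(\tau)\le-1$.

We call a curve *uniformly monotone* if it is locally of this form after an affine change of parameter. The simplest example is $f(\tau)=f_0-\tau$.

Denote $u_\tau=u(f(\tau))$, $D_\tau=D(f(\tau))$, $G_\tau=G_{D_\tau}$ and $P_\tau=P_{D_\tau}$. The sets $D_\tau$ decrease, and for $h\in L^\infty$
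$$D_{\tau+\|h\|}\subset D(f(\tau)+h)\subset D_{\tau-\|h\|}\quad\text{q.e.}\tag{3.1}$$
With Borel versions of the sets $D_r$, $r$ rational, we define
$$\Gamma(x)=\sup\{r\mid x\in D_r\},\qquad M(\gamma)=\inf_{\bar\gamma}\Gamma .$$
Thus $\Gamma(x)$ is the value of the parameter at which $x$ comes into contact. Since $u_r\uparrow u_\tau$ q.e. as $r\downarrow\tau$, we have $D_\tau=\{\Gamma>\tau\}$ q.e.

By (F1), $\Gamma$ is lower semicontinuous on $\bar\gamma$. Hence $M$ is the minimum of the lower semicontinuous function $\Lambda(s)=\min\{\Gamma(\gamma_{s-}),\Gamma(\gamma_s)\}$, and $\{M>\tau\}=\{\bar\gamma\subset D_\tau\}$ a.e. We write $M_{[s,t]}$ for the value of $M$ on the restriction of the path to $[s,t]$.

Let $T(\beta)=\inf\{s\mid\Gamma(\gamma_s)\le\beta\}$. By (F2), $M=\inf_s\Gamma(\gamma_s)$ and $\{M\le\beta\}=\{T(\beta)<\ell\}$ a.e. On this event
$$\Gamma(\gamma_{T(\beta)})\le\beta,\qquad M=M_{[T(\beta),\ell]}.\tag{3.2}$$

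By (F3) the decreasing family $P_\tau$ is right-continuous. It defines a spectral measure with $P((\alpha,\beta])=P_\alpha-P_\beta$. Put $G(J)=P(J)G$. For Borel sets $J\subset R$ and bounded $h$,
$$G(J)h(y)=W_y[h(\gamma_\ell);\ M\in J]\quad\text{q.e.}\tag{3.3}$$
For intervals this is (F3), and it extends to Borel sets by a monotone class argument.

We need the following notation:

- $\lambda$ and $\lambda_y$ are the laws of $M$ under $W$ and $W_y$;
- $A\subset R$ is the countable set of real atoms of $\lambda$, and $\mathcal R=\{M\in R\setminus A\}$;
- $\kappa_y^\tau$ is the measure $h\mapsto W_y[h(\gamma_\ell);M>\tau]$, that is, the Green function of $D_\tau$ with pole $y$;
- $p_y^\tau=\kappa^\tau_y/\kappa^\tau_y(E)$, when the denominator is positive;
- $\mathcal P\subset L^1(m)$ is the set of probability densities.

**Proposition 2**

(i) For q.e. $y$, the measure $\lambda_y$ has no atom in $R\setminus A$.

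(ii) For almost every $\gamma\in\mathcal R$, the function $\Lambda$ has a unique minimum point $\sigma$. It satisfies $0<\sigma<\ell$, and $T(\beta)<\sigma$ for every rational $\beta\ge M$.

*Proof:* (i) Let $I$ run over the dyadic intervals $(\alpha,\beta]$ of length $2^{-j}$ in $(-N,N]$. Put
$$w_I(y)=\lambda_y(I\setminus A)=G(I\setminus A)1(y),\qquad z_j=\max_Iw_I .$$
We have $a(w_I,w_I)=\|w_I\|_1=\lambda(I\setminus A)$. In a Dirichlet space $a(v\vee w,v\vee w)\le a(v,v)+a(w,w)$, so $a(z_j,z_j)\le\lambda(R)$. By (H1) and interpolation, for every $\varepsilon>0$,
$$\|z_j\|_{L^2}^2\le\sum_I\|w_I\|_{L^2}^2\le\varepsilon\lambda(R)+C_\varepsilon\sum_I\lambda(I\setminus A)^2 .$$
The last sum tends to zero. Therefore $z_j\to0$ weakly in $H$. Convex combinations converge strongly, hence q.e. along a subsequence. Since $z_j$ decreases, $z_j\to0$ q.e., which proves (i).

(ii) By (i), (F1) and (F5), for every stopping time $T$,
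$$M_{[0,T]}\ne M_{[T,\ell]}\quad\text{a.e. on }\mathcal R\cap\{T<\ell\}.$$
Rational constants $T$ give uniqueness of $\sigma$. The choice $T=0$ gives $\sigma>0$, and then (F4) gives $\sigma<\ell$. The choice $T=T(\beta)$, together with (3.2), gives $M_{[0,T(\beta)]}>M$, that is, $T(\beta)<\sigma$. q.e.d.

**Proposition 3**

For almost every $\gamma\in\mathcal R$ there exists $\pi=\pi(\gamma)\in\mathcal P$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that
$$\|\kappa^M_y-\kappa^M_y(E)\,\pi\|_1\le\varepsilon\,\kappa_y^M(E)\quad\text{for }y=\gamma_s,\ 0<|s-\sigma|<\delta.\tag{3.4}$$
For $k,l\in L^\infty$ and every bounded measurable function $Z$ of $(M,\pi)$,
$$W[Z\,k(\gamma_0)\,l(\gamma_\ell);\mathcal R]=W[Z\,\pi(k)\,\pi(l);\mathcal R].\tag{3.5}$$
If the paths are continuous, $Z$ may also depend on $\gamma_\sigma$.

*Proof:* We may assume $W(\mathcal R)>0$. Let $\mathbf P$ be $W$ conditioned on $\{M\in R\}$. Outside $\mathcal R$, let $\sigma$ be the first minimum point of $\Lambda$.

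*Step 1. One-sided limits.* For dyadic $s$, let $\mathcal A_s$ be generated by $M$ and the restriction of $\gamma$ to $[0,s\wedge\ell]$. The event $\Theta_s=\mathcal R\cap\{\sigma\le s<\ell\}$ belongs to $\mathcal A_s$. Up to a null set it is defined by the conditions
$$s<\ell,\qquad M_{[0,s]}\in R\setminus A,\qquad M_{[s,\ell]}>M_{[0,s]},$$
and on it $M=M_{[0,s]}$. By (F5), on $\Theta_s$ the conditional law of $\gamma_\ell$ given $\mathcal A_s$ is $U_s=p^M_{\gamma_s}$. The law of $\gamma_s$ is absolutely continuous, so $U_s\in\mathcal P$. Put $U_s=0$ outside $\Theta_s$.

Let $\sigma_j$ be the least multiple of $2^{-j}$ greater than $\sigma$. It is a stopping time for $(\mathcal A_s)$. Consider the $L^1(m)$-valued martingale $Y^j_s=\mathbf E[U_{\sigma_j}\mid\mathcal A_s]$. Almost surely it has right limits, along dyadic times, at every point. Indeed, this is the scalar regularity theorem when $U_{\sigma_j}$ is replaced by a simple function, and Doob's maximal inequality allows passage to the limit. Let $Y^j$ be the right limit at $\sigma$.

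On $\mathcal R\cap\{\sigma<s<\sigma_j\wedge\ell\}$ we have
$$Y_s^j(h)=\mathbf E[h(\gamma_\ell)1_{\{\sigma_j<\ell\}}\mid\mathcal A_s].$$
Hence $0\le Y^j_s\le U_s$ and $\|U_s-Y_s^j\|_1=1-\|Y_s^j\|_1$ there. So the oscillation of $U_s$ as $s\downarrow\sigma$ is at most $2(1-\|Y^j\|_1)$. Optional sampling at $\sigma_i$, $i\to\infty$, gives
$$\mathbf E[\|Y^j\|_1;\mathcal R]=\mathbf P(\mathcal R,\ \sigma_j<\ell),$$
and this tends to $\mathbf P(\mathcal R)$. Thus $U_s$ converges to some $\pi^+\in\mathcal P$ a.e. on $\mathcal R$. With $\mathcal A_+=\bigcap_j\mathcal A_{\sigma_j}$, reverse martingale convergence gives
$$\pi^+(h)=\mathbf E[h(\gamma_\ell)\mid\mathcal A_+]\quad\text{on }\mathcal R.\tag{3.6}$$

We now pass from dyadic times to all times. Let $h\ge0$ belong to a countable family which contains $1$ and is dense in $C_c^+(E)$. By Proposition 2(i) and (F1), for all $y\in\bar\gamma$,
$$\kappa_y^M(h)=\sup_{r>M}\kappa^r_y(h)=\inf_{r<M}\kappa^r_y(h),\qquad r\text{ rational}.$$
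Each $\kappa^r_y(h)$ is continuous in $y\in\bar\gamma$. Hence $y\mapsto\kappa_y^M$ is weakly continuous on $\bar\gamma$. The total variation norm is weakly lower semicontinuous, so (3.4) holds with $\pi^+$ for all $s\in(\sigma,\sigma+\delta)$.

By (F4) and the same continuity, (3.4) holds for $s\in(\sigma-\delta,\sigma)$ with a density $\pi^-$. Reversal exchanges $\pi^+$ and $\pi^-$, so they have the same law.

*Step 2. The two limits coincide.* Let $(\alpha_j,\beta_j]$ be the dyadic interval of length $2^{-j}$ containing $M$. Put $T_j=T(\beta_j)$ and $y_j=\gamma_{T_j}$. On $\mathcal R$ we have $T_j<\sigma$, and $T_j\uparrow\sigma$ by lower semicontinuity of $\Lambda$ and uniqueness of $\sigma$.

Let $\mathcal B_j$ be generated by $\beta_j$ and the path up to $T_j$. These $\sigma$-fields increase to a $\sigma$-field $\mathcal B$ for which $M$ is measurable. On $\mathcal R$, the trace of $\mathcal B$ is contained in that of $\mathcal A_+$.

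By (3.2) and (F5), given $\mathcal B_j$, the path after $T_j$ has law $W_{y_j}(\,\cdot\mid M>\alpha_j)$. In particular, for bounded $h$,
$$p_{y_j}^{\alpha_j}(h)=\mathbf E[h(\gamma_\ell)\mid\mathcal B_j]\ \longrightarrow\ \mathbf E[h(\gamma_\ell)\mid\mathcal B]\quad\text{a.s.}\tag{3.7}$$
Put
$$V_j=\frac{\lambda_{y_j}((\alpha_j,M])}{\lambda_{y_j}((\alpha_j,\beta_j])}.$$
This is the conditional distribution function of $M$ given $\mathcal B_j$, evaluated at $M$. By Proposition 2(i), all atoms of the conditional law lie in $A$. It follows that $V_j<1$ a.e. on $\mathcal R$, and that for $0<\eta<1$
$$\mathbf P(V_j\le\eta\mid\mathcal B_j)\ge\eta-\mathbf P(M\in A\mid\mathcal B_j).$$
The last term tends to zero on $\mathcal R$. For each $N$, the event $\bigcup_{j\ge N}\{V_j\le\eta\}$ belongs to $\mathcal B$. By Lévy's zero-one law it contains almost all of $\mathcal R$. Thus $\liminf V_j=0$ a.e. on $\mathcal R$.

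Now $\|p^{\alpha_j}_{y_j}-p^M_{y_j}\|_1\le2V_j$, and $p^M_{y_j}\to\pi^-$ by Step 1. Comparing with (3.7) we obtain
$$\pi^-(h)=\mathbf E[h(\gamma_\ell)\mid\mathcal B]\quad\text{on }\mathcal R .$$
Together with (3.6) this gives $\pi^-(h)=\mathbf E[\pi^+(h)\mid\mathcal B]$ on $\mathcal R$. The variables $\pi^+(h)$ and $\pi^-(h)$ have the same $L^2$ norm on $\mathcal R$, so they are equal. Letting $h$ run over a countable determining family, we get $\pi^+=\pi^-=:\pi$.

*Step 3.* The variable $Zk(\gamma_0)1_{\mathcal R}$ is $\mathcal A_+$-measurable. By (3.6), $l(\gamma_\ell)$ may be replaced by $\pi(l)$ on the left of (3.5). Reversal leaves $Z$ and $\pi$ unchanged and turns $k(\gamma_0)$ into $k(\gamma_\ell)$. A second application of (3.6) gives (3.5). q.e.d.

The kernel $\pi$ tells us which paths avoid the contact set of a perturbed problem.

**Proposition 4**

For every $\varepsilon>0$ there is a measurable function $t_\varepsilon(\gamma)$, positive a.e. on $\mathcal R$, with the following property. Let $\tau\in R$, $h\in L^\infty$, and denote $h_s=f(\tau)+h-f(s)$. Then almost every path in $\mathcal R$ for which
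$$|M-\tau|\le\|h\|<t_\varepsilon,\qquad\pi(h_M)\ge\varepsilon\|h_M\|$$
satisfies $\bar\gamma\subset D(f(\tau)+h)$.

*Proof:* Take $\delta$ from (3.4). By Proposition 2 we can choose $t_\varepsilon>0$ such that $\Lambda(s)\ge M+2t_\varepsilon$ whenever $|s-\sigma|\ge\delta$. For such $s$ we have $\Gamma(\gamma_s)>\tau+\|h\|$, so $\gamma_s\in D(f(\tau)+h)$ by (3.1).

Now let $y=\gamma_s$ with $0<|s-\sigma|<\delta$. Choose Borel representatives of the countably many functions $h_r$, $r$ rational, such that the uniform norms of these functions and of their differences equal the $L^\infty$ norms. By (2.1) and (F1),
$$u(f(\tau)+h)(y)\ge u_r(y)+\kappa^r_y(h_r)$$
for all rational $r$. Let $r\downarrow M$. By (3.4), the last term tends to
$$\kappa^M_y(h_M)\ge\kappa_y^M(E)\,\big(\pi(h_M)-\varepsilon\|h_M\|\big)\ge0 .$$
Since $\Gamma(y)>M$, we also have $\sup_{r>M}u_r(y)>\psi(y)$. Thus $y\in D(f(\tau)+h)$.

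The path is therefore outside $D(f(\tau)+h)$ for at most one value of $s$. The conclusion follows from (F2). q.e.d.

## 4. Differentiability of the Right-Derivative

Let $\Pi$ be the law of $(M,\pi)$ under $W$ restricted to $\mathcal R$. Let $\rho(\tau)$ be the density of the absolutely continuous part of $\lambda$. We define the finite measure $\Pi_\tau$ on $\mathcal P$ as $\rho(\tau)$ times the conditional law of $\pi$ given $M=\tau$.

By Step 2 above, for almost every $\tau$ the measure $\Pi_\tau$ is carried by limits of normalized Green functions $p^\tau_{y_j}$ with $\Gamma(y_j)\downarrow\tau$. These are Martin kernels of $D_\tau$ at its free boundary.

**Theorem 1**

Assume (H1) and (H2), and let $K$ be nonempty. For almost every $\tau$ the following holds. Put $e=-f_1'(\tau)$ and
$$b_\tau(h,k)=\int_{\mathcal P}\frac{p(h)\,p(k)}{p(e)}\;p\ \Pi_\tau(dp)\ \in L^1,\qquad h,k\in L^\infty .\tag{4.1}$$
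Then, in $L^1$, as $\|h\|\to0$,
$$u(f(\tau)+h)=u_\tau+G_\tau h+\tfrac12b_\tau(h,h)+o(\|h\|^2),\tag{4.2}$$
$$q(f(\tau)+h;k)=G_\tau k+b_\tau(h,k)+o(\|h\|)\,\|k\| .\tag{4.3}$$
The exceptional set of parameters does not depend on $h$ or $k$, and the remainders are uniform in $h,k\in L^\infty$.

*Proof:*

*Step 1. Choice of $\tau$.* We say that a measure on $R$ has a derivative at $\tau$ if its distribution function is differentiable there. For each $j$, fix a countable Borel partition of $\mathcal P$ into cells of diameter less than $1/j$. By Lebesgue's differentiation theorem, almost every $\tau$ has the following properties.

(a) $\lambda$ has the finite derivative $\rho=\Pi_\tau(\mathcal P)$ at $\tau$, and $\lambda|_A$ has derivative $0$.

(b) For each cell $C$ of each partition, $\Pi(\cdot\times C)$ has derivative $\Pi_\tau(C)$ at $\tau$.

(c) For all $j,i$, the measure $W(M\in\cdot\,,\ \mathcal R,\ t_{1/j}\le1/i)$ has a derivative at $\tau$. For fixed $j$, these derivatives tend to $0$ as $i\to\infty$.

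For (c), note that the derivatives decrease in $i$ and that their integrals tend to zero.

Fix such a $\tau$. Put $c=\|h\|$ and $\vartheta(p)=p(h)/p(e)$, so that $|\vartheta|\le c$. For fixed $\eta>0$, and uniformly in $h$ and in $\|k\|,\|l\|\le1$,
$$\int p(k)p(l)\big[1_{\{s+\vartheta(p)>\tau\}}-1_{\{s>\tau\}}\big]\Pi(ds,dp)=(b_\tau(h,k),l)+o(c),\tag{4.4}$$
$$\Pi\{(s,p)\mid|s+\vartheta(p)-\tau|\le\eta c\}\le2\eta\rho c+o(c).\tag{4.5}$$
To see this, take the $j$-th partition. On each cell, $\vartheta/c$ and $p(k)p(l)$ oscillate by $O(1/j)$. By (a) and (b), finitely many cells can be chosen so that the union of the others has derivative less than $1/j$. Applying (b) on the chosen cells gives (4.4) and (4.5) with an error $O(c/j)+o(c)$. Since $j$ is arbitrary, both follow.

*Step 2. Lower bound.* Denote
$$\mathcal E(h;k,l)=\big(G_{D(f(\tau)+h)}k-G_\tau k-b_\tau(h,k),\ l\big).$$
If $|M-\tau|\le c$, then $h_M=h+(M-\tau)e+o(c)$. In particular $\|h_M\|\le C_1c$ for small $c$, where $C_1=2+\|e\|$.

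Let $\varepsilon=1/j$. Since $\pi(e)\ge1$, for small $c$ the condition $\pi(h_M)\ge\varepsilon\|h_M\|$ holds as soon as
$$M+\vartheta(\pi)-\tau>(C_1+1)\varepsilon c .$$
Let $\mathcal N$ be the set of paths with $|M-\tau|\le c$ for which at least one of the following holds:
$$M\in A,\qquad t_\varepsilon\le c,\qquad|M+\vartheta(\pi)-\tau|\le(C_1+1)\varepsilon c .$$
Proposition 4 and (3.1) give, almost everywhere,
$$1_{\{\bar\gamma\subset D(f(\tau)+h)\}}-1_{\{M>\tau\}}\ \ge\ 1_{\mathcal R}\big[1_{\{M+\vartheta(\pi)>\tau\}}-1_{\{M>\tau\}}\big]-1_{\mathcal N}.$$
By (a), (c) and (4.5), $W(\mathcal N)\le2(C_1+1)\varepsilon\rho c+o(c)$.

Multiply the inequality by $l(\gamma_0)k(\gamma_\ell)$, where $0\le k,l\le1$, and integrate. Using (F3), (3.5) and (4.4), and then letting $\varepsilon\to0$, we obtain
$$\mathcal E(h;k,l)\ge-o(c)\quad\text{uniformly for }0\le k,l\le1.\tag{4.6}$$
We also have
$$\mathcal E(h;k,l)=\mathcal E(h;1,1)-\mathcal E(h;1-k,1)-\mathcal E(h;k,1-l).$$
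Consequently, an upper bound $\mathcal E(h;1,1)\le o(c)$ implies $\mathcal E(h;k,l)=o(c)$ uniformly for $\|k\|,\|l\|\le1$.

*Step 3. Upper bound.* We first consider $h=se$. For $\eta>0$ and small $|s|$,
$$f(\tau-s+\eta|s|)\le f(\tau)+se\le f(\tau-s-\eta|s|).$$
Since $(b_\tau(e,1),1)=\rho$, property (a) gives $\mathcal E(se;1,1)=o(s)$. By Step 2, $\mathcal E(se;e,1)=o(s)$ as well.

Define
$$\Phi(h)=\big(u(f(\tau)+h)-u_\tau-G_\tau h-\tfrac12b_\tau(h,h),\ 1\big).$$
By (2.2) and the symmetry of $b_\tau$,
$$\Phi(h'')-\Phi(h')=\int_0^1\mathcal E\big(h'+t(h''-h');\,h''-h',\,1\big)\,dt.\tag{4.7}$$
In particular $\Phi(\pm ce)=o(c^2)$. For general $h$ we have $-ce\le h\le ce$, so (4.6) and (4.7) give
$$\Phi(-ce)-o(c^2)\le\Phi(h)\le\Phi(ce)+o(c^2).$$
Thus $\Phi(h)=o(\|h\|^2)$.

For a constant $s>0$, the set $D(f(\tau)+h+s)$ contains $D(f(\tau)+h)$. Also $(b_\tau(1,1),1)\le\rho$. Therefore
$$\mathcal E(h+s;1,1)\ge\mathcal E(h;1,1)-\rho s .$$
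Integrate over $0<s<\eta c$ and use (4.7):
$$\mathcal E(h;1,1)\le\frac{\Phi(h+\eta c)-\Phi(h)}{\eta c}+\rho\eta c=\rho\eta c+o(c).$$
Since $\eta$ is arbitrary, Step 2 yields
$$\|G_{D(f(\tau)+h)}k-G_\tau k-b_\tau(h,k)\|_1=o(\|h\|)\,\|k\| .$$
The first formula in (2.2) now gives (4.2). The second, with $t\downarrow0$, gives (4.3). q.e.d.

**Example 1**

Let $\Omega\subset R^n$ be bounded and open, with $n$ arbitrary. Hypothesis (H1) holds in each of the following cases.

- $H=H_0^1(\Omega)$ and $a(u,v)=\int_\Omega\sum a_{ij}\partial_iu\,\partial_jv\,dx$, with symmetric, bounded, measurable and uniformly elliptic coefficients. The obstacle may be thick or thin.
- $\Omega$ is Lipschitz, $E=\bar\Omega$, $H=H^1(\Omega)$ and $a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+uv)\,dx$. With $\psi=0$ on $\partial\Omega$ and $\psi=-\infty$ in $\Omega$, this is the scalar Signorini problem.
- $a$ is the form of $(-\Delta)^s$, $0<s<1$, with zero exterior data.

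**Example 2**

Let $H=H^1_0(-1,1)$, $a(u,v)=\int u'v'\,dx$ and $\psi=0$. Take $f(\tau)=2\delta_0-w(|x|)-\tau$ for $\tau>0$, where $w>1$ is continuous. Then $D_\tau=(-d,d)$, where $d=d(\tau)$ solves $\int_0^d(w+\tau)\,dx=1$. We have $G_\tau1=(d^2-x^2)^+/2$ and $d'=-d/(w(d)+\tau)$. Hence
$$b_\tau(1,1)=\frac{d^2}{w(d)+\tau}\,1_{(-d,d)} .$$
This function does not belong to $H$, so $L^1$ cannot be replaced by $H$ in Theorem 1. If $w$ is nowhere differentiable, then $\tau\mapsto(u_\tau,1)$ has a third derivative at no $\tau>0$.

## 5. Square Integrable Loads

We now add a gradient term to the example of [20] and allow rough data. Let $E=R^n/Z^n$ with Lebesgue measure, and take
$$H=H^1(E),\qquad a(u,v)=\int(\nabla u\cdot\nabla v+uv)\,dx,\qquad\psi=0,\qquad f(\tau)=g-\tau,\quad g\in L^2 .$$
Put $L=-\Delta+1$. The process is Brownian motion killed at rate one, and $W$ is a probability measure. We write $x^*=\gamma_\sigma$. Periodicity is used for translation invariance.

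**Theorem 2**

Let $g\in L^2$ be arbitrary.

(i) The function $\Gamma$ is finite and $\Gamma\ge g$ a.e. There is a Borel subset $\Sigma$ of full measure in $\{\Gamma>g\}$ on which $\Gamma$ is approximately differentiable with $\nabla\Gamma\neq0$.

(ii) For almost every $\tau$, the set $F_\tau=\Sigma\cap\{\Gamma=\tau\}$ is countably $(n-1)$-rectifiable. For every $h\in L^\infty$ there is a function $\theta_h$, with $|\theta_h|\le\|h\|\theta_1$, such that
$$Lq(g-\tau;h)=h1_{D_\tau}-\theta_h\,\mathcal H^{n-1}|_{F_\tau},\qquad\theta_1=\frac{\tau-g}{|\nabla\Gamma|}.\tag{5.1}$$

(iii) For almost every $\tau$ and all $h,k,l\in L^\infty$,
$$(b_\tau(h,k),l)=\int_{F_\tau}\frac{\theta_h\theta_k\theta_l}{\tau-g}\,d\mathcal H^{n-1}+\int_{\mathcal P}p(h)p(k)p(l)\,\Pi^0_\tau(dp).\tag{5.2}$$
Here $\Pi^0_\tau$ is the part of $\Pi_\tau$ which comes from paths with $x^*\notin\Sigma$. For almost every such path, $0$ is an approximate subgradient of $\Gamma$ at $x^*$.

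(iv) If $n=2$ and $g\in C^{1,1}$, then $\Pi_\tau^0=0$ for almost every $\tau$.

The second formula in (5.1) is the classical velocity law: the normal speed $1/|\nabla\Gamma|$ equals the flux divided by the contact pressure.

*Proof:* The standard regularity theory [14] gives $u_\tau\in H^2$ and
$$Lu_\tau=(g-\tau)1_{\{\Gamma>\tau\}},\qquad g\le\tau\ \text{ a.e. on }\{\Gamma\le\tau\}.\tag{5.3}$$
Hence $\Gamma\ge g$ a.e. Integration of (5.3) gives $|D_\tau|\le\|g\|_1/\tau$ for $\tau>0$, so $\Gamma$ is finite a.e. It also gives
$$\int(g-\tau)\,dx\le(u_\tau,1)\le\int(g-\tau)^+dx .$$
By (2.2),
$$u_\tau=\int_\tau^\infty G_s1\,ds,\qquad(u_\tau,1)=W[(M-\tau)^+].\tag{5.4}$$
Thus $W[\max\{M,\tau\}]\ge\int g\,dx$ for all $\tau$, and $M$ is integrable. We write $M[g]$ and $\Gamma[g]$ when the load varies.

*Step 1. A Lipschitz estimate.* We claim that for $g,g'\in L^2$,
$$\|M[g]-M[g']\|_{L^2(W)}\le\|g-g'\|_{H'}.\tag{5.5}$$
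Let $D$ be quasi-open. By (F5) at $T(\beta)$, the quantity
$$W[g(\gamma_\ell)-\beta;\ \bar\gamma\subset D,\ \alpha<M\le\beta]$$
is an integral of values of $G_{D\cap D_\alpha}(g-\beta)$ at points outside $D_\beta$. These values are nonpositive by Proposition 1. Summing over finer and finer partitions of $R$, we get
$$W[g(\gamma_\ell)-M;\ \bar\gamma\subset D]\le0 .$$
For $D=D_\tau$ there is equality, by Proposition 1 and (5.4). Writing $M'=M[g']$, we conclude that
$$W\big[(g(\gamma_\ell)-M)(1_{\{M>\tau\}}-1_{\{M'>\tau\}})\big]\ge0 .$$
Add the same inequality with $g$ and $g'$ exchanged, and integrate over $\tau>\tau_0$. By (5.4),
$$\int_{\tau_0}^\infty W\big[(M-M')(1_{\{M>\tau\}}-1_{\{M'>\tau\}})\big]d\tau\le\big(g-g',\,u(g-\tau_0)-u(g'-\tau_0)\big)\le\|g-g'\|^2_{H'} .$$
Letting $\tau_0\to-\infty$ proves (5.5).

*Step 2. Translation of paths.* By (3.5) and (3.3), $\|\pi(h)\|_{L^2(\mathcal R)}\le\|h\|_{H'}$. So $h\mapsto\pi(h)$ extends continuously to $H'$.

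Let $h$ be bounded and $t>0$ rational. Apply Proposition 4 to $th$ and to all rational $\tau$, and use the bound $|M[g+th]-M|\le t\|h\|$ from (3.1). This gives
$$M[g+th]\ge M+t\pi(h)-2\varepsilon t\|h\|\quad\text{a.e. on }\mathcal R\cap\{t\|h\|<t_\varepsilon\}.\tag{5.6}$$
By dominated convergence, (5.5) and density, whenever $h_t\in L^2$ and $h_t\to h$ in $H'$,
$$\Big(\pi(h)-\frac{M[g+th_t]-M}{t}\Big)^+\to0\quad\text{in }L^2(\mathcal R).\tag{5.7}$$

Now $M[g(\cdot+y)](\gamma)=M(\gamma+y)$ a.e., and $\|g(\cdot+y)-g\|_{H'}\le|y|\,\|g\|_{L^2}$. The measure $W$ is the product of Lebesgue measure for $\gamma_0$ and the law of $\gamma-\gamma_0$. By (5.5), $M$ is therefore an $H^1$ function of $\gamma_0$ for almost every $\gamma-\gamma_0$. Its difference quotients converge in $L^2(W)$ to the gradient $\nabla M$. Applying (5.7) to translations in the directions $\pm e_i$, we find
$$\nabla M=\pi(\nabla g)\quad\text{on }\mathcal R .$$

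For almost every $\gamma\in\mathcal R$, the function $y\mapsto M(\gamma+y)$ has an approximate differential and approximate partial derivatives at $0$. Moreover
$$\Gamma(x^*+y)\ge M(\gamma+y),\quad\text{with equality at }y=0.\tag{5.8}$$

*Step 3. An energy identity.* We claim that for every Borel function $\varphi\ge0$,
$$W\big[\varphi(x^*)|\nabla M|^2;\mathcal R\big]=\int\varphi\,(\Gamma-g)^2dx.\tag{5.9}$$
It suffices to consider smooth $\varphi$. Let $I=(\alpha,\beta]$ run over the dyadic intervals of length $2^{-j}$ in $(-N,N]$.

For bounded $h$, put $w=G(I\setminus A)h$ and note that $\varphi w\in H_{D_\alpha}$. By (F5), (3.3) and (F3),
$$W\big[h(\gamma_0)\varphi(\gamma_{T(\beta)})h(\gamma_\ell);M\in I\setminus A\big]=a\big(Gh,(1-P_\beta)(\varphi w)\big)=a\big(G(I)h,\varphi w\big).$$
Sum over $I$ and let $j\to\infty$. Since $T_j\uparrow\sigma$, formula (3.5) gives
$$\sum_Ia\big(G(I)h,\ \varphi\,G(I\setminus A)h\big)\ \longrightarrow\ W\big[\varphi(x^*)\pi(h)^2;\ \mathcal R,\ -N<M\le N\big].\tag{5.10}$$
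By orthogonality, these sums come from bilinear forms on $H'$ which are bounded uniformly in $j$. Hence (5.10) holds for all $h\in H'$.

We apply it to $h=\partial_ig$. For $\tau\notin A$ and bounded $h$, (2.1) and (3.1) show that
$$(u(g-\tau+th)-u_\tau)/t\to G_\tau h\quad\text{in }L^1 .$$
By the Lipschitz property of $u$, the same is true with $h_t\to h$ in $H'$ in place of a fixed bounded $h$. Translating $g$, we obtain $\partial_iu_\tau=G_\tau\partial_ig$. This extends to all $\tau$ by right-continuity. Since $\tau\mapsto u_\tau$ is continuous in $H$, it also gives $G(A)\partial_ig=0$. Consequently
$$G(I)\partial_ig=G(I\setminus A)\partial_ig=\partial_iz_I,\qquad z_I=u_\alpha-u_\beta .$$
Integration by parts yields
$$\sum_ia(\partial_iz_I,\varphi\,\partial_iz_I)=\int\varphi\,(Lz_I)^2dx+O\big(\|z_I\|_{H^1}\|Lz_I\|_{L^2}\big).$$
Here $\|z_I\|_{H^1}\le|I|$, and by (5.3)
$$Lz_I=(g-\alpha)1_{\{\Gamma\in I\}}+|I|\,1_{\{\Gamma>\beta\}} .$$
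Since $\sum_I|I|^2\to0$, the sum over $I$ tends to $\int_{\{-N<\Gamma\le N\}}\varphi\,(\Gamma-g)^2dx$. Letting $N\to\infty$ proves (5.9).

*Step 4. Proof of (i).* Let $\omega$ be the law of $x^*$ under $W$ restricted to $\mathcal R$. By (5.8), at $\omega$-almost every point the lower right approximate derivates of $\Gamma$ in all coordinate directions are greater than $-\infty$. By (5.9), Lebesgue measure on $\{\Gamma>g\}$ is absolutely continuous with respect to $\omega$. So the same property holds a.e. on $\{\Gamma>g\}$.

We use two classical theorems [17, Chapter IX], [6, 3.1.4 and 3.1.8].

- (Denjoy–Khintchine) At almost every point, a finite measurable function of one variable either has a finite approximate derivative, or has both lower approximate derivates equal to $-\infty$ and both upper ones equal to $+\infty$.
- (Stepanov) If the approximate partial derivatives exist a.e. on a set, then the function is approximately differentiable a.e. on it. Up to a null set, that set is a countable union of sets on which the function is Lipschitz.

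They give a Borel set $\Sigma$, of full measure in $\{\Gamma>g\}$, on which $\Gamma$ is approximately differentiable and which is a countable union of such Lipschitz pieces.

If $x^*\in\Sigma$, then (5.8) forces $\nabla M=\nabla\Gamma(x^*)$. By (5.9), $|\nabla\Gamma|^2\omega=(\Gamma-g)^2dx$ on $\Sigma$. Hence $\nabla\Gamma\ne0$ a.e. on $\Sigma$. After removing a null set from $\Sigma$, we have (i) and
$$\omega|_\Sigma=\frac{(\Gamma-g)^2}{|\nabla\Gamma|^2}\,dx.\tag{5.11}$$
Taking $\varphi=1_{E\setminus\Sigma}$ in (5.9) shows that $\nabla M=0$ a.e. on $\mathcal R\cap\{x^*\notin\Sigma\}$. In view of (5.8), this is the last assertion of (iii).

*Step 5. Proof of (ii) and (iii).* The coarea formula applies on $\Sigma$, and $F_\tau$ is countably rectifiable for almost every $\tau$ [6, 3.2.11 and 3.2.15].

Fix a bounded $h$. The map $u$ is convex and nonnegative. Hence, for q.e. $x$ with $\Gamma(x)$ finite, $t\mapsto\Gamma[g+th](x)$ is convex on the rationals. It is Lipschitz by (3.1). Let $\Gamma_h^\pm(x)$ be its one-sided derivatives at $0$.

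Write (5.3) for the load $g+th$ and test it with smooth functions $\varphi(x)\chi(\tau)$, where $\chi$ has compact support. Differentiate at $t=0$ from either side. With $\mu_h^\tau=h1_{D_\tau}-LG_\tau h$, the result is
$$\int\chi(\tau)\langle\mu^\tau_h,\varphi\rangle\,d\tau=\int\varphi\,\chi(\Gamma)\,(\Gamma-g)\,\Gamma_h^\pm\,dx .$$
Thus $\Gamma_h^+=\Gamma_h^-=:\Gamma_h$ a.e. on $\Sigma$. By the coarea formula, for almost every $\tau$,
$$\mu_h^\tau=\theta_h\,\mathcal H^{n-1}|_{F_\tau},\qquad\theta_h=(\Gamma-g)\,\Gamma_h/|\nabla\Gamma| .$$
For $h=1$ we have $\Gamma_h=1$. By (F3),
$$\langle\mu_h^\tau,\varphi\rangle=\int_{D_\tau}h(x)\,\mathbf E_x[\varphi(X_{T(\tau)})]\,dx.\tag{5.12}$$
So $|\mu^\tau_h|\le\|h\|\mu^\tau_1$, and the exceptional set for $h=1$ serves for every $h$. Since $q(g-\tau;h)=G_\tau h$ for almost every $\tau$, this proves (ii).

Next, $\Gamma[g+th](x^*)\ge M[g+th]$, with equality at $t=0$. Formula (5.6), applied to $\pm h$, gives $\Gamma_h^-(x^*)\le\pi(h)\le\Gamma_h^+(x^*)$. By (5.11), $\pi(h)=\Gamma_h(x^*)$ a.e. on $\mathcal R\cap\{x^*\in\Sigma\}$. Using (5.11) and the coarea formula once more, we get
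$$W\big[\chi(M)\pi(h)\pi(k)\pi(l);\ \mathcal R,\ x^*\in\Sigma\big]=\int\chi(\tau)\int_{F_\tau}\frac{\theta_h\theta_k\theta_l}{\tau-g}\,d\mathcal H^{n-1}d\tau .$$
This proves (5.2) for fixed $h,k,l$ and almost every $\tau$. In particular the surface integral is finite for $h=k=l=1$.

Each term of (5.2) is separately weak-star continuous on bounded subsets of $L^\infty$. For the surface integral this follows from (5.12). A countable weak-star dense subset of the unit ball therefore gives (5.2) for all $h,k,l$ at once.

*Step 6. Proof of (iv).* The solutions are now continuous, so $\Gamma$ is defined everywhere, and $\Gamma(x+y)=\Gamma[g(\cdot+y)](x)$. The value $\Gamma[g](x)$ is convex and increasing in $g$, and it commutes with the addition of constants. Hence $\Gamma$ is Lipschitz. The inequality $2g\le g(\cdot+y)+g(\cdot-y)+C|y|^2$ passes to $\Gamma$, so $\Gamma$ is also semiconvex.

If $0$ is an approximate subgradient at $x$, it follows that $\Gamma(x+y)\ge\Gamma(x)-C|y|^2$ for all $y$. For small $\varepsilon$, the Moreau envelope
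$$x\mapsto\min_y\{\Gamma(x+y)+|y|^2/2\varepsilon\}$$
is of class $C^{1,1}$. Every such point $x$ is a critical point of the envelope, with critical value $\Gamma(x)$. The critical values of a $C^{1,1}$ function in the plane form a null set [2]. Thus the law of $M$ on $\mathcal R\cap\{x^*\notin\Sigma\}$ is singular, and $\Pi^0_\tau=0$ for almost every $\tau$. q.e.d.

**Remark**

The surface integral in (5.2) is what one obtains formally by inserting the velocity law into Hadamard's variational formula for the Green function, see [10]. For general $g\in L^2$ we have not shown that $\Pi^0_\tau$ vanishes. Nor do we claim that the part of the free boundary outside $F_\tau$ is rectifiable. Neither question affects Theorem 1.
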